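# Limits on the Speed-Up From Complex Roots in Gain-Limited Reference Generators for Distributed Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much faster the output consensus algorithm of Wang, Wang, Ding, and Ji can be made if its order-$m$ reference generator is allowed complex roots. A competing generator keeps the same form and coupling-gain bound, and must yield consensus on every directed graph with a spanning tree and no self-loops. Speed is measured at zero tracking error. For identical generators, we prove that on each graph the optimal exponential rate improves by at most an absolute constant factor. As the spectral gap tends to zero, this factor is at most $3\sqrt3+o(1)$, and long directed rings show that no smaller constant works for all $m$. On undirected graphs and graphs with a leader, it tends to exactly $2^{1-1/m}$. With a leader, even nonidentical generators reduce the integrated step error by a factor of at most $2^{1-1/m}$. For large $m$, one explicit nonovershooting generator reduces it by a factor of $2-o(1)$ on all such graphs at once.

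## I. Introduction

Consensus of higher-order agents is harder when an agent observes only the outputs of its neighbors. Wang, Wang, Ding, and Ji [1] treat uncertain nonlinear agents of order $m$ by passing these outputs through a local linear filter of order $m$, whose response the agent then tracks. The roots of this reference generator must be real and negative. The condition turns the $n$ generators into a first-order consensus network on an enlarged graph, so the design works on every graph with a spanning tree. It is natural to ask how much speed the condition gives away.

Output-only protocols for integrator chains were studied in [2], [3], and the transformation used in [1] comes from [3]. Protocols with fixed gains and purely relative state feedback can lose stability as the network grows [4]. Frequency-domain tests that guarantee consensus independently of the topology are known [5], [6]. They admit complex roots, but they are stability tests and do not compare optimal rates. Rates have been optimized for a given undirected graph in [7], and for discrete-time higher-order agents in [8], without requiring the design to work on other graphs. Worst-case obstructions to acceleration are known for nonreversible Markov chains [9].

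This paper compares real-root generators with all generators of the same form and gain bound that work on every graph. It differs from the above results in three respects.

(i) In contrast to worst-case bounds, the comparison holds on each graph, and the competitor may be selected with knowledge of that graph. For identical generators at zero tracking error, the gain in rate is bounded independently of $m$ and $n$.

(ii) In the same setting, the limiting constants for small spectral gap are found. They are $2^{1-1/m}$ for undirected and leader-following networks, and $3\sqrt3$ over all directed networks and all orders.

(iii) Nonidentical generators are treated on graphs with a leader, where a nonovershooting design asymptotically halves the integrated step error as $m\to\infty$. A rate bound for them is proved on these graphs and on undirected graphs, provided that no generator is itself slower than the network.

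Three tools are borrowed: Darlington's ladder synthesis [10], the equal-element optimization that goes back to Cohn's minimum-loss filters [11], and the sharp form of Landau's theorem [12].

*Notation:* $\mathbf 1$ is the vector of ones, $\mathrm i$ is the imaginary unit, and $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$. Constants in $O(\cdot)$ are absolute, and those in $O_P(\cdot)$ depend only on the polynomial $P$.

## II. Preliminaries and Problem Statement

### A. Graph Theory

There are $n\ge2$ agents. The weight $a_{ij}\ge0$ is positive when agent $i$ receives the output of agent $j$, and $d_i=\sum_ja_{ij}$. Every graph in this paper has a directed spanning tree and no self-loops. As in [1], there are two cases.

* *C1:* All $d_i$ are positive. The matrix $W=[a_{ij}/d_i]$ is stochastic and has $1$ as a simple eigenvalue. Undirected graphs ($a_{ij}=a_{ji}$) belong to this case.
* *C2:* One agent, the leader, has $d_i=0$. Then $W=[a_{ij}/d_i]$ is indexed by the followers only. Its spectral radius $r<1$ is an eigenvalue.

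The spectral gap is
$$\delta=\min\{1-\operatorname{Re}\mu:\ \mu\ne1\text{ is an eigenvalue of }W\}\in(0,2].$$
In C2, $\delta=1-r$.

### B. Problem Statement

In [1], an agent with $d_i>0$ generates a reference $\xi_i$ for its output $x_{i,1}$ by
$$P_i\Big(\frac d{dt}\Big)\xi_i=\sum_j\frac{a_{ij}}{d_i}x_{j,1},\qquad P_i(s)=\frac{s^m+\lambda_{i,m}s^{m-1}+\dots+\lambda_{i,1}}{\lambda_{i,1}}.$$
A leader has a constant reference. When the tracking errors $x_{j,1}-\xi_j$ vanish,
$$P_i\Big(\frac d{dt}\Big)\xi_i=\sum_j\frac{a_{ij}}{d_i}\xi_j.\tag{1}$$
The *modes* of (1) are the zeros of $\det(\operatorname{diag}\{P_i(s)\}-W)$. If every $P_i$ equals $P$, they are the solutions of $P(s)=\mu$, with $\mu$ an eigenvalue of $W$. The *rate* $\rho(P)$ is then the least value of $-\operatorname{Re}s$ over the nonzero modes. It is the exponent of convergence to the final value.

**Assumption 1.** The order satisfies $m\ge2$, and the coupling gains satisfy $0<\lambda_{i,1}\le1$.

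The neighbors' outputs enter $\xi_i^{(m)}$, and hence the control input, with gain $\lambda_{i,1}$. Some normalization is necessary, since replacing $P(s)$ by $P(s/a)$ multiplies the rate by $a$ and this gain by $a^m$. The value $1$ only fixes the time unit.

Let $\mathcal P$ be the set of real polynomials of degree $m$ with $P(0)=1$ and leading coefficient at least $1$. Let $\mathcal R\subset\mathcal P$ consist of those with negative real roots, as required in [1]. Call $P\in\mathcal P$ *universal*, written $P\in\mathcal U$, if with all $P_i=P$ every solution of (1) on every graph tends to a common constant. Our objective is to compare, on each graph,
$$\rho_{\mathcal R}=\sup_{P\in\mathcal R}\rho(P)\qquad\text{and}\qquad\rho_{\mathcal U}=\sup_{P\in\mathcal U}\rho(P).$$

**Remark 1.** Upper bounds on the rate apply to the nonlinear closed loop of [1]. In the notation used there, take zero disturbances, exact parameter estimates, $\mathrm g_{i,\ell}N(k_{i,\ell}(0))=-1$, and $z_{i,\ell}(0)=0$. The error equations and update laws then keep every $z_{i,\ell}$ at zero, so each solution of (1) occurs as an output trajectory.

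Conversely, a universal $P$ gives output consensus whenever the tracking errors are integrable and tend to zero. This follows from variation of constants and dominated convergence. No rate is claimed for the tracking errors.

**Remark 2.** Universality is essential. On an undirected graph, the heavy-ball polynomial $1+2\sqrt\delta\,s+s^2$ [13] has rate $\sqrt\delta$, whereas we shall prove that $\rho_{\mathcal U}=O(\delta)$.

For $P\in\mathcal P$, write
$$P(s)=\prod_{\ell=1}^m(1+w_\ell s),\qquad T=P'(0)=\sum w_\ell,\qquad S=P''(0)=T^2-\sum w_\ell^2.$$
Let $\mathcal S$ be the set of $P\in\mathcal P$ with $|P|\ge1$ on $\mathbb C_+$. Call $P\in\mathcal P$ *strict* if $|P|>1$ on $\mathbb C_+\setminus\{0\}$ and $S<T^2$. Every member of $\mathcal R$ is strict. The next lemma is a version of the familiar small-gain test [5], [6].

**Lemma 1.** If $P\in\mathcal P$ and $|P|>1$ on $\mathbb C_+\setminus\{0\}$, then $P\in\mathcal U$. Moreover, $\mathcal U\subset\mathcal S$, and every member of $\mathcal S$ is a limit of strict polynomials.

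*Proof.* Under the first hypothesis, all nonzero modes have negative real parts. A zero mode occurs only in C1. It is simple because $P$ is Hurwitz and so $T>0$, and it corresponds to the constant consensus solutions.

Now arrange $N$ followers in a directed ring, each giving weight $r$ to its predecessor and $1-r$ to the leader. As $r$ and $N$ vary, the eigenvalues $re^{2\pi\mathrm i\ell/N}$ are dense in the unit disk. If $|P|<1$ somewhere on $\mathbb C_+$, the open mapping theorem gives an unstable mode on one of these graphs. Hence $\mathcal U\subset\mathcal S$.

Finally, for $P\in\mathcal S$, let $P_\varepsilon$ be the Hurwitz spectral factor of $|P(\mathrm i\omega)|^2+\varepsilon\omega^2$ with $P_\varepsilon(0)=1$. It has the leading coefficient of $P$ and tends to $P$ as $\varepsilon\downarrow0$. It is strict, by the maximum principle for $1/P_\varepsilon$ and because $T^2-S$ is the coefficient of $\omega^2$ in $|P(\mathrm i\omega)|^2$. ∎

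**Lemma 2** (Landau's theorem, in the form of [12]). If $f(u)=a_0+a_1u+\cdots$ is analytic in the unit disk and omits $0$ and $1$, then
$$|a_1|\le2|a_0|\big(\big|\ln|a_0|\big|+4.38\big).$$

## III. Generator Design and Main Results

Slow modes will turn out to depend on $P\in\mathcal S$ through the two numbers
$$X(P)=\frac1T,\qquad Y(P)=\frac{T^2-S}{T^3}.$$
The design and the accompanying estimates are developed in five steps.

*Step 1: Ladder form.* For $\kappa_1,\dots,\kappa_m>0$, define
$$M_\ell=\begin{bmatrix}1&\kappa_\ell s\\0&1\end{bmatrix}\ \ (\ell\text{ odd}),\qquad M_\ell=\begin{bmatrix}1&0\\\kappa_\ell s&1\end{bmatrix}\ \ (\ell\text{ even}).$$
The following is the all-pole case of Darlington's theorem [10]. A proof is included for completeness.

**Lemma 3.** $P\in\mathcal S$ if and only if $P=\frac12\mathbf 1^{\top}M_1\cdots M_m\mathbf 1$ for some positive $\kappa_\ell$ with $\prod\kappa_\ell\ge2$.

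*Proof.* Let $[A,B]^\top=M_1\cdots M_m\mathbf 1$. For $s\in\mathbb C_+$, applying $M_\ell$ to a vector $[a,b]^\top$ does not decrease $\operatorname{Re}(a\bar b)$. Thus $|A+B|^2/4\ge\operatorname{Re}(A\bar B)\ge1$. The polynomial $(A+B)/2$ has constant term $1$ and leading coefficient $\frac12\prod\kappa_\ell$. This proves sufficiency.

Conversely, write $|P(\mathrm i\omega)|^2-1=|F(\mathrm i\omega)|^2$, where $F$ is real and has the leading term of $P$. Put $A=P+F$ and $B=P-F$. Then $A(0)=B(0)=1$, $\deg A>\deg B$, and
$$A(s)B(-s)+A(-s)B(s)=2.\tag{2}$$
Since $|F/P|\le1$ on $\mathbb C_+$, the function $A/B$ is positive real. Its pole at infinity is therefore simple, and $A=\kappa_1sB+A_1$ with $\kappa_1>0$, $\deg A_1\le\deg B$, and $A_1/B$ positive real.

The pair $(B,A_1)$ again satisfies (2). If $\deg B\ge1$, the leading term of (2) forces $\deg A_1<\deg B$, so the division can be repeated with this pair. After $m$ divisions both polynomials equal $1$. ∎

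Expanding the product, the coefficient of $s^j$ in $P$, for $j\ge1$, is half the sum of the products $\kappa_{\ell_1}\cdots\kappa_{\ell_j}$ over increasing indices of alternating parity. It therefore lies in $[0,(2T)^j/(2\,j!)]$. Let $L$ and $C$ be the sums of the odd-indexed and even-indexed elements. The arithmetic–geometric mean inequality gives
$$T=\frac{L+C}2\ge T_*:=m\,2^{1/m-1}>\frac m2,\qquad0<S=LC\le T^2.\tag{3}$$
Equal elements $\kappa_\ell=2^{1/m}$, as in [11], give $T=T_*$. No coefficient of that polynomial exceeds the corresponding coefficient of $(1+s)^m$. On $\mathcal R$, by contrast, $T\ge m$, with equality for $(1+s)^m$.

*Step 2: Two real-root generators.* Put $k=m-1$ and
$$Q_1(s)=(1+ks)(1+s)^k,\qquad Q_2(s)=(1+2ks)(1+s)^k.$$

**Lemma 4.** For every $P\in\mathcal S$, some $Q\in\{Q_1,Q_2\}$ satisfies $X(P)\le3\sqrt3\,X(Q)$ and $Y(P)\le3\sqrt3\,Y(Q)$.

*Proof.* Let $x=kX(P)$ and $y=kY(P)$, so that $y\le x\le2$. We claim that $S\ge k^2/4$ whenever $x>4/(3\sqrt3)$.

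If $m=2j$, the claim follows from $2\le\prod\kappa_\ell\le(S/j^2)^j$. If $m=2j+1$, then $L<2T<3\sqrt3\,j$, and $S\le j^2$ would give
$$2\le\prod\kappa_\ell\le\frac L{j+1}\Big(\frac S{j(j+1)}\Big)^j<3\sqrt3\Big(\frac j{j+1}\Big)^{j+1}<\frac{3\sqrt3}e<2.$$

Hence $y\le x-x^3/4$ for $x>4/(3\sqrt3)$. It follows that $y\le4/(3\sqrt3)$ always, and that $y\le\sqrt3/4$ when $x\ge\sqrt3$. Direct calculation gives
$$kX(Q_1)=\tfrac12,\quad kY(Q_1)>\tfrac18,\qquad kX(Q_2)=\tfrac13,\quad kY(Q_2)>\tfrac4{27}.$$
Take $Q_2$ if $x\le\sqrt3$, and $Q_1$ otherwise. ∎

**Lemma 5.** Let $Q\in\{Q_1,Q_2\}$, and let $Q(s)=\mu$ with $s\ne0$ and $|\mu|\le1$. If $\sigma=-\operatorname{Re}s\le1/(6k)$, then
$$1-\operatorname{Re}\mu\le12k\sigma,\qquad|s|^2\le5\sigma/k,\qquad\mu\ne1.$$
Consequently, $\rho(Q)\ge\delta/(12k)$ on every graph.

*Proof.* Since $Q$ is strict, $\sigma>0$. Write $Q=(1+Ms)(1+s)^k$ and $u_j=(1+Ms)(1+s)^j$. From $u_k=\mu$ we get $|u_j|\le(1-\sigma)^{-k}\le1.2$ for $0\le j\le k$. Telescoping gives
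$$|\mu|^2-1=M^2|s|^2-2M\sigma+(|s|^2-2\sigma)\sum_{j<k}|u_j|^2,\qquad\mu-1=s\Big(M+\sum_{j<k}u_j\Big).$$
Therefore
$$1-|\mu|^2+M^2|s|^2\le2\sigma(M+1.44k),\qquad|1-\mu|\le(M+1.2k)|s|.$$
The first inequality gives $|s|^2\le5\sigma/k$. Since $2(1-\operatorname{Re}\mu)=1-|\mu|^2+|1-\mu|^2$, the two together give
$$1-\operatorname{Re}\mu\le\sigma(M+1.44k)(1+1.2k/M)^2\le12k\sigma$$
for both $M=k$ and $M=2k$.

Next, $M\sigma<1$ and $k|s|<1$. Hence $|\arg(1+Ms)|<\pi/2$ and $k|\arg(1+s)|\le k\arcsin|s|<\pi/2$. Both arguments have the sign of $\operatorname{Im}s$, so $\mu$ is nonreal if $s$ is nonreal. If $s$ is real, then $0<\mu<1$. Thus $\mu\ne1$.

The last assertion follows, because $1/(6k)\ge\delta/(12k)$. ∎

*Step 3: Upper bounds on the rate.*

**Lemma 6.** Let $P\in\mathcal S$. If $\delta<1$, then $\rho(P)T\le\delta/(1-\delta)$. In C1, $\rho(P)T\le15\delta$ for every $\delta$.

*Proof.* We may assume that $R=\rho(P)T>0$. If all roots of a polynomial $\prod(1+v_\ell u)$ satisfy $\operatorname{Re}u\le-R$, then $|v_\ell|^2\le\operatorname{Re}v_\ell/R$ and $|v_\ell|\le1/R$. Hence
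$$\Big|\sum v_\ell^{\,j}\Big|\le R^{1-j}\operatorname{Re}\sum v_\ell,\qquad j=2,3.\tag{4}$$

Write $P(u/T)=1+u+bu^2/2+cu^3/6+\cdots$, where $0<b\le1$ and $c\ge0$. Choose an eigenvalue $\mu=1-d$ with $\operatorname{Re}d=\delta$. For the polynomial $(P(u/T)-\mu)/d$, Newton's identities give the first three power sums of the $v_\ell$ as
$$\frac1d,\qquad\frac{1-bd}{d^2},\qquad\frac{2-3bd+cd^2}{2d^3}.$$
Since $\operatorname{Re}(1/d)=\delta/|d|^2$, inequality (4) yields
$$|1-bd|\le\frac\delta R,\qquad|2-3bd+cd^2|\le\frac{2|d|\delta}{R^2}.\tag{5}$$
The first assertion follows from $|1-bd|\ge1-\delta$.

In C1, the roots of $(P(u/T)-1)/u$ also come from nonzero modes. For this polynomial, (4) with $j=2$ gives
$$c\le\frac{3b^2}4+\frac{3b}{2R}.\tag{6}$$
Suppose that $R>15\delta$, and put $t=b|d|$. By (5), $t\in[14/15,16/15]$ and $b\delta\ge14/15$. Hence $|d|\le8\delta/7$ and $|d|/R<1/13$. Now (5) and (6) imply
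$$3t-2-\frac2{195}\le c|d|^2\le\frac{3t^2}4+\frac{3t}{26}.$$
The leftmost expression minus the rightmost is concave in $t$ and exceeds $0.02$ at both endpoints of the interval. This is a contradiction. ∎

*Step 4: Slow modes.* For $\mu=1-\alpha+\mathrm i\beta$ with $|\mu|\le1$, define
$$\Phi_P(\mu)=\Big(\alpha-\frac{\beta^2}2\Big)X(P)+\frac{\beta^2}2Y(P).$$
Both weights are nonnegative, since
$$\alpha-\beta^2/2=(1-|\mu|^2+\alpha^2)/2.\tag{7}$$
Because $X\ge Y$, we also have $\Phi_P(\mu)\ge\alpha Y(P)$.

**Lemma 7.**

(a) If $P\in\mathcal S$ and $\alpha\le1/288$, then $P(s)=\mu$ has exactly one root with $|s|\le1/(4T)$. It satisfies $-\operatorname{Re}s=\Phi_P(\mu)+O(\alpha^2/m)$.

(b) Fix a strict $P$. On every graph with sufficiently small $\delta$, some eigenvalue $\mu\ne1$ satisfies $\rho(P)=\Phi_P(\mu)+O_P(\delta^2)$.

*Proof.* (a) On $|u|=1/4$, the coefficient bound of Step 1 gives
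$$|P(u/T)-1-u|\le(e^{1/2}-3/2)/2<1/12.$$
By Rouché's theorem, for $|\zeta|\le1/6$ the equation $P(u/T)=1+\zeta$ has exactly one root in $|u|\le1/4$. This root is analytic in $\zeta$ and real for real $\zeta$. By Cauchy's estimates,
$$u=\zeta-\frac S{2T^2}\zeta^2+\sum_{j\ge3}c_j\zeta^j,\qquad c_j\in\mathbb R,\quad|c_j|\le6^j/4.$$
Take $\zeta=-\alpha+\mathrm i\beta$, for which $|\zeta|^2\le2\alpha\le1/144$. Then $\operatorname{Re}\zeta^2=\alpha^2-\beta^2$, while $\operatorname{Re}\zeta^3=3\alpha\beta^2-\alpha^3$ and $|\zeta|^4$ are both $O(\alpha^2)$. Thus
$$-\operatorname{Re}u=\alpha-\frac{S\beta^2}{2T^2}+O(\alpha^2).$$
Division by $T>m/2$ proves (a).

(b) Lemma 6 gives $\rho(P)=O(\delta)$. All modes lie in the compact set $\{|P|\le1\}$, which meets $\mathbb C_+$ only at the origin. A slowest nonzero mode $s$ therefore tends to $0$ with $\delta$, uniformly over graphs. Hence (a) applies to $s$ and $\mu=P(s)$, and uniqueness of the root gives $\mu\ne1$. Finally, $\rho(P)\ge\alpha Y(P)-O(\alpha^2)$, with $Y(P)>0$ and $\alpha\to0$. This gives $\alpha=O_P(\delta)$. ∎

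*Step 5: A nonovershooting generator.* For large $m$, the bound $T>m/2$ can be approached without losing monotonicity of the step response.

**Lemma 8.** For all large $m$ there is an explicit $P^\circ\in\mathcal U$ such that $1/P^\circ$ has a nonnegative impulse response and $T=(1/2+o(1))m$.

*Proof.* Let $\phi=(s+\sqrt{s^2+4})/2$ and $D(s)=\phi^k+(-\phi)^{-k}$. This is a monic polynomial of degree $k$, with $D(2\mathrm i\cos\theta)=2\mathrm i^k\cos k\theta$. Its roots are simple and imaginary, and $|D'|\ge k$ at each of them. By partial fractions, the impulse response $h$ of $1/D$ satisfies $|h|\le1$.

We first show that $h>0$ on $(0,k/2]$. The function $\phi^{-j}$ is the Laplace transform of $jJ_j(2t)/t$, where $J_j$ is the Bessel function [14]. Expanding $1/D$ in a geometric series gives
$$h(t)=\frac kt\Big(J_k(2t)+\sum_{\ell\ge1}\pm(2\ell+1)J_{(2\ell+1)k}(2t)\Big).$$
Termwise inversion is justified by $|J_j(2t)|\le t^j/j!$.

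For $0<2t\le k\le j$ we have $J_j(2t)>0$. The ratios $q_j=J_{j+1}(2t)/J_j(2t)$ tend to zero and satisfy $q_j=((j+1)/t-q_{j+1})^{-1}$ [14]. Downward induction gives $q_j\le1$ for $j\ge k$, and then $q_j\le1/3$ for $j\ge2k$. The modulus of the sum is therefore at most $J_k(2t)\sum_{\ell\ge1}(2\ell+1)3^{-(2\ell-1)k}$. For $k\ge2$ this is less than $J_k(2t)$, so $h(t)>0$.

Now put $c=k^{-1/4}$ and $p(s)=(s+c)D(s+2c)$. The impulse response of $1/p$ is
$$e^{-ct}\int_0^te^{-c\tau}h(\tau)\,d\tau.$$
The integral is nonnegative for $t\le k/2$. For $t>k/2$, it is at least
$$\frac1{D(c)}-\frac{e^{-ck/2}}c\ \ge\ \frac12e^{-k\operatorname{arsinh}(c/2)}-\frac{e^{-ck/2}}c.$$
This is positive for large $k$, because $k(c/2-\operatorname{arsinh}(c/2))\sim k^{1/4}/48$.

The formula for $D$ gives $\ln p(0)=o(m)$ and $p'(0)/p(0)=1/c+D'(2c)/D(2c)\sim m/2$. Set
$$P^\circ(s)=p\big(p(0)^{1/m}s\big)/p(0).$$
This polynomial is monic and has $T\sim m/2$. Its reciprocal is the Laplace transform of a probability density, so $|P^\circ|>1$ on $\mathbb C_+\setminus\{0\}$. Lemma 1 shows that it is universal. ∎

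These steps lead to the first main result.

**Theorem 1.** Let Assumption 1 hold, and let all generators in (1) be identical.

(i) In C1, with an absolute constant $K$,
$$\frac\delta{12m}\le\rho_{\mathcal R}\le\rho_{\mathcal U}\le\frac{30\delta}m\qquad\text{and}\qquad\rho_{\mathcal U}\le(3\sqrt3+K\delta)\,\rho_{\mathcal R}.$$

(ii) In C2, $\rho_{\mathcal R}=1-r^{1/m}$ and $\rho_{\mathcal U}\le\min\{8,\ 2^{1-1/m}/r\}\,\rho_{\mathcal R}$.

(iii) Fix $m$. Along any sequence of undirected graphs or graphs with a leader for which $\delta\to0$, the ratio $\rho_{\mathcal U}/\rho_{\mathcal R}$ tends to $2^{1-1/m}$.

(iv) On the directed ring of $n$ agents,
$$\lim_{m\to\infty}\lim_{n\to\infty}\rho_{\mathcal U}/\rho_{\mathcal R}=3\sqrt3.$$

*Proof.* We prove the bounds in the two cases and then establish the limits.

*C1:* The first chain of inequalities follows from Lemmas 1, 5, 6 and (3). It bounds the ratio by $360$, so it suffices to prove the remaining inequality for $\delta$ below an absolute constant.

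Let $P\in\mathcal U$, and choose $Q$ by Lemma 4. Let $s$ be a slowest nonzero mode for $Q$, and put $\mu=Q(s)$. Since $\rho(Q)\le30\delta/m$, Lemma 5 gives
$$\mu\ne1,\qquad\alpha\le360\delta,\qquad k|s|\le\sqrt{150\delta}.$$
As $Q'(0)\le3k$, the mode $s$ is the root described in Lemma 7(a). Applied to $P$ and the same eigenvalue $\mu$, that lemma supplies a nonzero mode for $P$. Therefore
$$\rho(P)\le\Phi_P(\mu)+O\Big(\frac{\delta^2}m\Big)\le3\sqrt3\,\Phi_Q(\mu)+O\Big(\frac{\delta^2}m\Big)=3\sqrt3\,\rho(Q)+O\Big(\frac{\delta^2}m\Big).$$
Since $\rho(Q)\le\rho_{\mathcal R}$ and $\delta/m\le12\rho_{\mathcal R}$, part (i) follows.

*C2:* Let $P\in\mathcal R$. On $[0,1/\max w_\ell]$, the function $P(-\sigma)$ decreases from $1$ to $0$ and is at most $(1-\sigma T/m)^m\le(1-\sigma)^m$. It thus equals $r$ at some $\sigma\le1-r^{1/m}$. For $P=(1+s)^m$, every mode satisfies $|1+s|\le r^{1/m}$. Hence
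$$\rho_{\mathcal R}=1-r^{1/m}\ge\delta/m.$$
Lemma 6 and (3) now give $\rho_{\mathcal U}\le2^{1-1/m}\rho_{\mathcal R}/r$.

For the constant $8$, let $P\in\mathcal U$ and $\rho=\rho(P)$. The product of the roots of $P-r$ has modulus at most $1$, so $\rho\le1$. This settles the case $r=0$. Otherwise, put $\Lambda=\ln(1/r)$. We show that $\rho T\le3.5\Lambda$.

If $r\ge1/6$, Lemma 6 and convexity give $\rho T\le e^\Lambda-1\le5\Lambda/\ln6<3.5\Lambda$.

Suppose that $r<1/6$. Since $W$ has zero trace, it has an eigenvalue $\nu$ with $\operatorname{Re}\nu<0$, and $r\le|\nu-r|\le2r$. On $\operatorname{Re}s>-\rho$, the polynomial $P$ omits $r$ and $\nu$. Lemma 2 therefore applies to
$$f(u)=\frac{P\big(2\rho u/(1-u)\big)-r}{\nu-r}.$$
Here $1\le|a_0|\le1/r$ and $|a_1/a_0|=2\rho T/(1-r)$. Thus $\rho T\le\Lambda+4.38<3.5\Lambda$.

With $y=\Lambda/m$, we have obtained $\rho\le\min\{1,7y\}$, whereas $\rho_{\mathcal R}=1-e^{-y}\ge y/(1+y)$. The ratio is at most $8$, which proves (ii).

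*The limit in (iii).* Lemma 6 gives $\limsup\rho_{\mathcal U}/\delta\le1/T_*$ and $\limsup\rho_{\mathcal R}/\delta\le1/m$.

For the reverse inequalities, fix a strict $P$ and let $\mu\neq1$ be an eigenvalue. On an undirected graph, $\beta=0$, so $\Phi_P(\mu)\ge\delta/T$. In C2, $|\mu|\le1-\delta$, so (7) gives $\Phi_P(\mu)\ge\delta(1-\delta/2)/T$. By Lemma 7(b), $\liminf\rho(P)/\delta\ge1/T$. Apply this to $(1+s)^m$ and to strict approximations of the equal-element ladder. We obtain $\rho_{\mathcal R}/\delta\to1/m$ and $\rho_{\mathcal U}/\delta\to1/T_*$.

*The limit in (iv).* The eigenvalues of the ring lie on the unit circle, and $\delta=1-\cos(2\pi/n)$. Lemma 7(a) and (7) give $\rho(P)\le\delta Y(P)+O(\delta^2)$ uniformly on $\mathcal S$. Lemma 7(b) gives $\rho(P)\ge\delta Y(P)-O_P(\delta^2)$ for strict $P$. By Lemmas 1 and 4,
$$\lim_{n\to\infty}\frac{\rho_{\mathcal U}}{\rho_{\mathcal R}}=\frac{\sup_{\mathcal S}Y}{\sup_{\mathcal R}Y}\le3\sqrt3.\tag{8}$$

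For the numerator, take odd-indexed elements $a(\sqrt3+\sqrt2)$ and even-indexed elements $a(\sqrt3-\sqrt2)$, with $a$ chosen so that $\prod\kappa_\ell=2$. As $m\to\infty$, we have $a\to1$, $T\sim\sqrt3\,m/2$, and $S\sim m^2/4$. Hence $mY\to4/(3\sqrt3)$.

For the denominator, let $P\in\mathcal R$. If $T>7m$, then $Y\le1/T<4/(27m)$. Otherwise, let $j\le7\sqrt m$ be the number of $w_\ell$ exceeding $\sqrt m$. Denote their sum by $\Sigma_1$, and the sum of the others by $\Sigma_2$. Since $\prod w_\ell\ge1$ and each $w_\ell\le7m$,
$$\Sigma_2\ge(m-j)(7m)^{-j/(m-j)}=(1-o(1))m$$
uniformly in $P$. Consequently,
$$Y\le\frac{\Sigma_1^2+\sqrt m\,\Sigma_2}{(\Sigma_1+\Sigma_2)^3}\le\frac4{27\Sigma_2}+\frac{\sqrt m}{\Sigma_2^2}\le\frac{4+o(1)}{27m}.$$
The ratio in (8) therefore tends to $27/(3\sqrt3)=3\sqrt3$. ∎

In [1], each agent may choose its own polynomial. The second result addresses this freedom. In C2, let the leader's reference be $1$, start the followers' generators at zero, and define
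$$E_i=\int_0^\infty|1-\xi_i(t)|\,dt,\qquad H=(I-W)^{-1}\mathbf 1.$$

**Theorem 2.** Let Assumption 1 hold, and let the polynomials $P_i\in\mathcal U$ in (1) be possibly different.

(i) In C2, $E_i\ge2^{1/m-1}mH_i$ for every follower. The least value of $E_i$ over real-root choices is $mH_i$. As $m\to\infty$, the common choice $P^\circ$ gives $E_i=(1/2+o(1))mH_i$ without overshoot, uniformly over graphs and followers.

(ii) Let the graph be undirected or have a leader, with $\delta<1$, and put $\Lambda=-\ln(1-\delta)$. Suppose that all nonzero modes, and also all roots of all $P_i$, satisfy $\operatorname{Re}s\le-\rho<0$. Then
$$\rho\le\frac{2^{1-1/m}}m\min\{2\Lambda,\ \Lambda+4\Lambda^2\}.$$

*Proof.* Write $\mathbf P(s)=\operatorname{diag}\{P_i(s)\}$ and $T_i=P_i'(0)$.

(i) On $\mathbb C_+$, the spectral radius of $\mathbf P^{-1}W$ is at most $r<1$, so the network is stable. The vector of errors $1-\xi_i$ has Laplace transform
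$$(\mathbf P-W)^{-1}\frac{\mathbf P-I}s\mathbf 1=\sum_{j\ge0}(\mathbf P^{-1}W)^j\,\frac{I-\mathbf P^{-1}}s\mathbf 1.$$
Its integral is therefore $(I-W)^{-1}[T_i]$. Since $(I-W)^{-1}$ is nonnegative, $E_i\ge H_i\min_jT_j$. This minimum is at least $T_*$ in general, and at least $m$ for real roots.

Suppose now that every $1/P_i$ has a nonnegative impulse response. Then so does $(1-1/P_i)/s$, which is the transform of the tail integral of that response. The series shows that all errors are nonnegative, so their integrals equal the $E_i$. Applying this to $(1+s)^m$ and to $P^\circ$ proves (i).

(ii) Each $P_i(-\sigma)$ is positive for $0\le\sigma<\rho$. We claim that
$$\max_iP_i(-\sigma)\ge1-\delta,\qquad0\le\sigma<\rho.\tag{9}$$
In C2, let $\psi(\sigma)$ be the Perron eigenvalue of $\mathbf P(-\sigma)^{-1}W$. On an undirected graph, let it be the second largest eigenvalue. In that case the matrix is similar to the symmetric matrix
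$$\mathbf P(-\sigma)^{-1/2}\big[a_{ij}/\sqrt{d_id_j}\big]\mathbf P(-\sigma)^{-1/2}.$$
In both cases $\psi$ is continuous and $\psi(0)=1-\delta$. Monotonicity of the Perron eigenvalue, or the Courant–Fischer theorem, gives
$$\psi(\sigma)\ge\frac{1-\delta}{\max_iP_i(-\sigma)}.$$
If (9) failed, $\psi$ would equal $1$ at some $\sigma\in(0,\rho)$. Then $-\sigma$ would be a mode, contrary to the hypothesis.

Fix $\sigma<\rho$, and choose $i$ attaining the maximum in (9). Write $P_i=\prod(1+w_\ell s)$. From $\ln|1-\sigma w|\le-\sigma\operatorname{Re}w+\sigma^2|w|^2/2$ we obtain
$$T_i\sigma\le\Lambda+\frac{\sigma^2}2\sum|w_\ell|^2.$$
The hypothesis on the roots gives $\sum|w_\ell|^2\le T_i/\rho$, and hence $T_i\sigma\le2\Lambda$. By (3),
$$\sum|w_\ell|^2=2\sum(\operatorname{Re}w_\ell)^2-\sum w_\ell^2\le2T_i^2.$$
Thus $T_i\sigma\le\Lambda+(T_i\sigma)^2\le\Lambda+4\Lambda^2$. Use $T_i\ge T_*$ and let $\sigma\uparrow\rho$. ∎

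Since $\Lambda\sim\delta$ as $\delta\to0$, the constant in Theorem 1(iii) cannot be improved by mixing generators from a fixed finite list of universal polynomials.

## IV. Numerical Study

All values below come from closed-form expressions.

**Example 1:** The simulations in [1] use $P=(1+s)^2$. The Butterworth polynomial $1+\sqrt2s+s^2$ has the same coupling gain. It is universal, since it is Hurwitz and its squared modulus on the imaginary axis is $1+\omega^4$.

Consider two followers, each giving weight $r\ge1/2$ to the other and $1-r$ to the leader. The eigenvalues are $\pm r$, and the respective rates are
$$1-\sqrt r\qquad\text{and}\qquad\frac{1-\sqrt{2r-1}}{\sqrt2}.$$
The first is optimal among real-root generators, by Theorem 1(ii). The speed-up tends to $\sqrt2$ as $r\to1$, in agreement with Theorem 1(iii). At $r=1/2$ it equals $1+\sqrt2$, so the small-gap condition in that statement cannot be removed.

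**Example 2:** Let $m=3$ and $P=1+2.7s+0.8s^2+s^3$. This polynomial is Hurwitz, and
$$|P(\mathrm i\omega)|^2-1=\omega^2(\omega^4-4.76\omega^2+5.69)>0\qquad(\omega\ne0).$$
It is therefore strict, and $Y=5.69/2.7^3>0.289$.

For a cubic in $\mathcal R$, Newton's inequality gives $S\ge2\sqrt{3T}$. Hence
$$Y\le T^{-1}-2\sqrt3\,T^{-5/2}\le\tfrac35\cdot75^{-1/3}<0.143.$$
On long directed rings, $P$ is thus more than twice as fast as every common real-root generator. This already exceeds the undirected limit $2^{2/3}\approx1.59$.

## V. Conclusion

For identical, universal generators with bounded coupling gain and zero tracking error, the real-root condition of [1] costs only a constant factor in rate on every graph. As the spectral gap vanishes, the factor tends to $2^{1-1/m}$ on undirected and leader-following networks. Its worst limiting value over all directed networks and orders is $3\sqrt3$. The constants for graphs with a large gap have not been optimized. Rates of nonidentical generators outside the hypotheses of Theorem 2(ii), in particular on leaderless directed graphs, remain open.
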